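# The number of likelihood queries needed for quantum hypothesis testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classical likelihood ratio test evaluates each of the two likelihoods once. Li's quantum counterpart, which attains the second-order asymptotics of Stein's lemma, is likewise built from the spectral data of the two states alone. We study how often these data must be consulted. A *query* is an arbitrary unitary on a workspace, controlled by the eigenvalue of one of the two density matrices of the whole sample.

For one sample on $n$ qubits, $O(\log n)$ queries distinguish any two nearly orthogonal states with small constant error, and an explicit full-rank pair requires $\Omega(\log n)$. Next, fix a type I error level and a finite-dimensional pair with finite relative entropy and positive relative variance. Consider all pairs whose Nussbaum–Szkoła log-likelihood ratio has the same law as that of $n$ copies. With $k$ queries, the worst-case loss in the logarithm of the type II error is of order $\sqrt n\,(\log k/k)^2$, up to an additive $O(\log n)$. Finally, for tensor powers of explicit two-qubit pairs with a singular null state, indexed by $\theta\in(0,1)$, a logarithmic remainder takes $n^{\theta/4+o(1)}$ queries.

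The lower bounds extend to arbitrary oracle circuits when the pair is placed in a sufficiently large space by an unknown isometry.

## 1. Introduction

To decide between two probability distributions, one evaluates both at the observed sample and compares the two numbers. By the Neyman–Pearson lemma nothing more is needed, however large or correlated the sample is. We ask what replaces these two evaluations when the hypotheses are quantum states $\rho$ and $\sigma$.

The optimal errors are well understood. Let $\beta_n(\varepsilon)$ be the least type II error for $n$ copies when the type I error is at most $\varepsilon$. Its exponent is the relative entropy $D$, by Hiai and Petz [12] and Ogawa and Nagaoka [17]. Li [15] and Tomamichel and Hayashi [18] proved
$$-\log\beta_n(\varepsilon)=nD+\sqrt{nV}\,\Phi^{-1}(\varepsilon)+O(\log n),\tag{1}$$
where $V$ is the relative variance and $\Phi$ is the standard normal distribution function. For $V>0$ the remainder is now known to be $\frac12\log n+O(1)$. The converse is due to Cheng and Liu [6], and the achievability to Grootveld and Wilde [9].

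Li's test is particularly close to the classical one. Suppose that we prepare $\rho$, measure the observable $\rho$ and then the observable $\sigma$, and obtain eigenvalues $\lambda$ and $\mu$. Then $Z=\log(\lambda/\mu)$ is the log-likelihood ratio of Nussbaum and Szkoła [16]. For every threshold $\ell$, Li constructs a test whose errors satisfy
$$\alpha\le\Pr\{Z<\ell\},\qquad \beta\le e^{-\ell}.\tag{2}$$
The construction uses only the two spectral decompositions, so it also applies to correlated states [7]. However, the two measurements that define $Z$ do not implement the test. The test comes from a Gram–Schmidt process on exponentially many vectors.

In this paper we determine how far this can be simplified. The tester may consult either likelihood coherently and with unlimited precision, and we count only the number $k$ of consultations. Commuting states need $k=2$. For noncommuting states we prove three results.

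1. For states of $n$ qubits, $k$ queries give (2) with a unit shift of the threshold and an excess type I error $O((\log n/k)^2)+2^{-n}$. There are almost orthogonal full-rank states for which $o(\log n)$ queries give a vanishing advantage over guessing (Theorem 2).
2. Li's proof of (1) uses the states only through the law of $Z$. Over all pairs with the same law as a given tensor power with $V>0$, the worst-case loss in (1) is $\Theta(\sqrt n(\log k/k)^2)$, up to $O(\log n)$ (Theorem 3).
3. For tensor powers of certain fixed two-qubit states, with a null state of rank two, no bounded number of queries attains the second-order term. The remainder in (1) requires polynomially many queries, and we find the exponent (Theorem 8).

Other restrictions on the tester have been studied, including local measurements [4] and covariant measurements [11]. We know of no earlier bounds on the number of likelihood queries.

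Our upper bounds combine Li's Gram–Schmidt estimate, the logarithmic bound for triangular truncation [14] and amplitude estimation [5]. The last is used on a single copy, much as amplification is used in the quantum OR test [10]. Our lower bounds are adversary and hybrid arguments in the sense of [2, 3], and the harmonic weights below also appear in the lower bound for ordered search [13]. The main new ingredient is a pair of free-fermion states that are almost exchanged by an operator which almost commutes with every query.

Section 2 gives the model and the first two results, which are proved in Section 3. Section 4 treats independent copies, and Section 5 contains remarks. The auxiliary lemmas are proved in the Appendix.

## 2. Tests with few likelihood queries

States act on a finite-dimensional space $\mathcal H$, and logarithms are natural unless a base is shown. Write
$$\rho=\sum_\lambda\lambda\,\Pi_\lambda,\qquad \sigma=\sum_\mu\mu\,E_\mu,$$
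with sums over distinct eigenvalues, including zero. Give $(\lambda,\mu)$ the probability $\lambda\operatorname{Tr}\Pi_\lambda E_\mu$, and put $Z=\log(\lambda/\mu)$. If $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$, then $Z$ has mean $D$ and variance $V$ [15, Lemma 3]. For tensor powers it is a sum of independent copies. A test $0\le A\le 1$ has errors $\alpha=\operatorname{Tr}\rho(1-A)$ and $\beta=\operatorname{Tr}\sigma A$.

**Definition 1.** Let $\mathcal W$ be a separable Hilbert space, the workspace. A *query to $\rho$* is a unitary $\sum_\lambda\Pi_\lambda\otimes U(\lambda)$, where the $U(\lambda)$ are arbitrary unitaries on $\mathcal W$. Queries to $\sigma$ are defined in the same way. A *$k$-query test* prepares a fixed workspace vector, applies at most $k$ queries, and accepts $\rho$ on one outcome of a projective measurement of $\mathcal W$.

Such a test has the form $A=B^*B$, where $B:\mathcal H\to\mathcal H\otimes\mathcal W$ is the circuit followed by the accepting projector. The definition also applies to positive operators of any trace.

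The unitaries may differ from query to query and may be tailored to the pair. One query can measure $\rho$ exactly, coarsely or weakly. It can also reflect about a spectral subspace, or apply a controlled $\rho^{it}$ for any $t$. Intermediate measurements can be deferred, and an adaptive choice of which state to query costs at most a factor of two.

**Theorem 2.** *Achievability: for any two states of $n$ qubits, any $\ell\in\mathbb R$ and any $k\ge3$, some $k$-query test satisfies*
$$\alpha\le\Pr\{Z<\ell+1\}+\frac{16(\log_2 4n)^2}{k^2}+2^{-n},\qquad\beta\le e^{-\ell}.\tag{3}$$

*Optimality: for every large $n$ there are full-rank states $\rho,\sigma$ of $n$ qubits, with $\rho$ a product state, such that some unrestricted test has $\alpha,\beta\le e^{-n^{1/8}}$, whereas every $k$-query test has*
$$\alpha+\beta\ge1-\frac{Ck}{\log n}.\tag{4}$$
*Here $C$ is an absolute constant.*

To compare the two parts, suppose that some test has $\alpha+\beta\le\gamma$, where $0<\gamma\le1$. The Nussbaum–Szkoła inequality [16] gives $\sum\min(\lambda,\mu)\operatorname{Tr}\Pi_\lambda E_\mu\le2\gamma$. Hence $\Pr\{Z<\ell+1\}\le2e^{\ell+1}\gamma$ for $\ell\ge0$. With $e^{-\ell}=\sqrt\gamma$, (3) yields
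$$\alpha+\beta\le7\sqrt\gamma+O((\log n/k)^2)+2^{-n}.$$
Thus distinguishing nearly orthogonal states in dimension $d$ with small constant error takes $\Theta(\log\log d)$ queries in the worst case.

For the second-order problem, fix $\varepsilon\in(0,1)$ and a pair with $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$ and $V>0$. Let $\mathcal C_n$ be the set of pairs $(\rho',\sigma')$, in any finite dimension, for which $Z$ has the same law as for $(\rho^{\otimes n},\sigma^{\otimes n})$. Put
$$z_*=nD+\sqrt{nV}\,\Phi^{-1}(\varepsilon),$$
and define the loss
$$\Delta_k(\rho',\sigma')=z_*+\log\inf\{\beta:\ k\text{-query tests with }\alpha\le\varepsilon\}.$$
With unrestricted tests, Li's argument bounds this loss by $O(\log n)$ in absolute value throughout $\mathcal C_n$.

**Theorem 3.** *There are $c,C>0$, depending only on $\rho,\sigma,\varepsilon$, such that for all $n,k\ge C$,*
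$$c\sqrt n\Big(\frac{\log k}{k}\Big)^2-C\log n\ \le\ \sup_{\mathcal C_n}\Delta_k\ \le\ C\sqrt n\Big(\frac{\log k}{k}\Big)^2+C.$$

So the second-order term is attained uniformly over $\mathcal C_n$ exactly when $k\to\infty$. A remainder $O(\log n)$ is attained uniformly exactly when $k=\Omega(n^{1/4}\sqrt{\log n})$. The hard pairs that we construct depend on $n$, $k$ and $\varepsilon$, and are not constructed as tensor powers.

Definition 1 allows no other gates on the sample. The next lemma shows that such gates do not help when the location of the states is known only through the queries. Let $\rho,\sigma$ act on $\mathbb C^r$, and let $T:\mathbb C^r\to\mathbb C^d$ be a Haar-random isometry, $d>r$. An *oracle circuit* receives $T\rho T^*$ or $T\sigma T^*$ and makes $k$ queries to these two operators. Between queries it applies arbitrary unitaries on $\mathbb C^d\otimes\mathcal W$, and it ends with an arbitrary measurement. Its description may depend on $\rho,\sigma$ but not on $T$.

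**Lemma 4.** *If an oracle circuit has errors $\bar\alpha,\bar\beta$ on average over $T$, then some $k$-query test for $(\rho,\sigma)$ satisfies*
$$|\sqrt\alpha-\sqrt{\bar\alpha}|,\ \ |\sqrt\beta-\sqrt{\bar\beta}|\ \le\ \frac{2kr}{\sqrt{d-1}}.$$

In particular, (4) holds for oracle circuits with a sample register of $3n$ qubits. We prove the lower bounds of Theorems 3 and 8 under the weaker constraint $\alpha\le\varepsilon+n^{-1/2}$, so they also extend to oracle circuits when $d$ is large enough.

## 3. Proof of the main results

### 3.1. Preparations

Constants $c,C>0$ may change from line to line and never depend on $n$ or $k$. We use two known estimates. On $\mathcal C_n$, the Berry–Esseen theorem gives
$$\sup_\ell\Big|\Pr\{Z<\ell\}-\Phi\Big(\frac{\ell-nD}{\sqrt{nV}}\Big)\Big|\le\frac C{\sqrt n}.\tag{5}$$
For large $n$, [15, Theorem 5] shows that every test for $(\rho^{\otimes n},\sigma^{\otimes n})$ with $\alpha\le\varepsilon+n^{-1/2}$ has
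$$-\log\beta\le z_*+2\log n+C.\tag{6}$$

For a function $f$ of two eigenvalues, put
$$M=\sum_{\lambda,\mu}f(\lambda,\mu)E_\mu\Pi_\lambda.$$
When $f$ is the indicator of $\{Z\ge\ell\}$, the projector onto the range of $M$ is Li's test. We replace this projector by a polynomial in $MM^*$. Say that $f$ has *cost $h$* if $f(\lambda,\mu)=h\langle v_\mu|u_\lambda\rangle$ for some vectors of norm at most one.

**Lemma 5.** *Suppose that $f$ has cost $h$, takes values in $[0,1]$, and vanishes unless $\lambda>0$ and $\mu\le e^{-\ell}\lambda$. For integers $q\ge2$ and $r\ge1$, there is a test with $1+2r(q-1)$ queries such that*
$$\beta\le e^{-\ell},\qquad 1-A\le(1+\eta^{-2}MM^*)^{-r},\qquad\text{where }\eta=2h/q.\tag{7}$$
*In particular, for $k\ge3$ some $k$-query test has $\beta\le e^{-\ell}$ and*
$$\alpha\le1-\mathbb Ef+16h^2/k^2.\tag{8}$$

**Lemma 6.** *For an integer $h\ge1$, the following functions of $(i,j)$ have cost $h$:*

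- *$\mathbf 1[j>i]$ on $\{0,\dots,2^h-1\}^2$;*
- *$\mathbf 1[j>i]\,\big(1-2^{-h}(j-i)\big)_+$ on $\mathbb Z^2$.*

### 3.2. Proof of the achievability parts

*Theorem 2.* Choose $h$ with $2n<2^h\le4n$. For $\lambda\ge4^{-n}$, put $i=\lfloor-\log\lambda\rfloor$, so that $0\le i\le2^h-2$. Let $j$ be $\lfloor-\log\mu-\ell\rfloor$ clipped to $[0,2^h-1]$, with $j=2^h-1$ if $\mu=0$. Take
$$f=\mathbf 1[\lambda\ge4^{-n}]\,\mathbf 1[j>i].$$
If $j>i$, then $Z>\ell$. Conversely, $Z\ge\ell+1$ implies $j>i$. The eigenvalues below $4^{-n}$ have total probability at most $2^{-n}$. Hence $1-\mathbb Ef\le\Pr\{Z<\ell+1\}+2^{-n}$, and Lemmas 5 and 6 give (3).

*Theorem 3.* Put $a=\sqrt n/k^2$ and $h=\lceil4\log_2k\rceil$. For positive eigenvalues let
$$i=\lfloor-(\log\lambda)/a\rfloor,\qquad j=\lfloor(-\log\mu-\ell)/a\rfloor,$$
and let $f$ be the second function of Lemma 6. Set $f=0$ if an eigenvalue is zero. Again $j>i$ implies $Z>\ell$, and $Z\ge\ell+a$ implies $j>i$. Since $j-i\le1+|Z-\ell|/a$,
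$$1-\mathbb Ef\le\Pr\{Z<\ell+a\}+2^{-h}\big(1+\mathbb E|Z-\ell|/a\big).$$
For $\ell=nD+O(\sqrt n)$ the last term is $O(k^{-2})$. By (5) and (8), some $k$-query test has $\beta\le e^{-\ell}$ and
$$\alpha\le\Phi\Big(\frac{\ell+a-nD}{\sqrt{nV}}\Big)+C\Big(\frac{\log k}k\Big)^2+\frac C{\sqrt n}.$$
For large $n$ and $k$, the last two terms sum to at most $\varepsilon/2$. Choose $\ell$ so that the right side equals $\varepsilon$. As $\Phi^{-1}$ is Lipschitz on $[\varepsilon/2,\varepsilon]$, we get $z_*-\ell\le C\sqrt n(\log k/k)^2+C$. ∎

### 3.3. Proof of the optimality parts

Both lower bounds use the same pair of states. Fix $g>0$ and positive integers $m$ and $J<N$. Take $m$ qubits, whose Hamming weight we call $x$, and further qubits indexed by $j=J,\dots,N$. On the latter, let $d_j$ be the Jordan–Wigner annihilation operators and $\Omega$ the vacuum. Thus $\{d_i,d_j^*\}=\delta_{ij}$, $\{d_i,d_j\}=0$, and $d_j^*d_j$ is the projector $|1\rangle\langle1|$ on qubit $j$. Define
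$$w_j=\frac{1/j}{\sum_{i=J}^N1/i},\qquad G=\sum_{j=J}^N\sqrt{w_j}\,(d_j+d_j^*),\qquad H=x+\sum_{j=J}^Nj\,d_j^*d_j.$$
Then $G=G^*$ and $G^2=1$. The states are
$$\rho_0=e^{-gH}/\operatorname{Tr}e^{-gH},\qquad\sigma_0=G\rho_0G.$$

The state $\rho_0$ is a full-rank product state. Its fermions are in the vacuum except with probability at most $\sum_{j\ge J}e^{-gj}$. Under $\sigma_0$ they are in the orthogonal state $G\Omega$, with the same exception. Since $G$ flips mode $j$ with amplitude $\pm\sqrt{w_j}$,
$$\Pr\{Z=\pm gj\}=\frac{w_j}{1+e^{\mp gj}}\qquad\text{for }(\rho_0,\sigma_0).\tag{9}$$

The idea is that a query sees only a total energy, so the energy of a fermion can be hidden by lowering $x$. The harmonic weights allow this to be done for both likelihoods at once. The next lemma makes this precise. It includes an auxiliary register, needed for Theorem 3, which slows the tester by a further factor $\sqrt p$.

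**Lemma 7.** *Let $v,v'$ be unit vectors of a finite-dimensional auxiliary space, with $|\langle v|v'\rangle|^2=1-p$. Let*
$$\rho_1=s'\,\sigma_0\otimes|v'\rangle\langle v'|+\rho_0\otimes R',\qquad\sigma_1=s\,\sigma_0\otimes|v\rangle\langle v|+\rho_0\otimes R,$$
*where $s,s'\ge0$, the operators $R,R'$ are positive semidefinite, and $Rv=R'v'=0$. Every $k$-query test $A$ for $(\rho_1,\sigma_1)$ satisfies*
$$\Big|\sqrt{\operatorname{Tr}A(\rho_0\otimes|v\rangle\langle v|)}-\sqrt{\operatorname{Tr}A(\sigma_0\otimes|v\rangle\langle v|)}\Big|\le\frac{20k\sqrt p}{\log(N/J)}+C\Big(\frac{N^{1/2}}{m^{1/4}}+e^{-gJ/2}\Big),$$
*where $C$ depends only on $g$.*

*Proof.* All queries are block diagonal in the computational basis of the first $m$ qubits, and a block depends only on $x$. Define the blocks for every $x\in\mathbb Z$ by the same formulas, taking $U(\cdot)=1$ at new eigenvalues. This lets us replace the $m$ qubits by $\ell^2(\mathbb Z)$. Write $B$ for the resulting circuit followed by its accepting projector.

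Let $\pi$ be the binomial law of $x$, and put $\chi=\sum_x\sqrt{\pi_x}|x\rangle$ and $\psi=\chi\otimes\Omega$. By block diagonality, the two traces in the lemma equal
$$\|B(\psi\otimes v)\|^2\quad\text{and}\quad\|B(G\psi\otimes v)\|^2,\tag{10}$$
up to $O(e^{-gJ})$. Let $S|x\rangle=|x+1\rangle$. Since $\pi$ is unimodal,
$$\zeta^2:=\max_{|j|\le N}\|S^j\chi-\chi\|^2\le N\sum_x|\pi_x-\pi_{x-1}|=2N\max_x\pi_x\le\frac{CN}{\sqrt m}.$$

Define
$$\Gamma=\mathrm i\sum_j\sqrt{w_j}\,\big(S^{-j}d_j^*-S^jd_j\big),\qquad\Gamma'=-G\Gamma G.$$
The operators $S^jd_j$ obey the canonical anticommutation relations, so $\Gamma$ and $\Gamma'$ are self-adjoint unitaries. Each $S^jd_j$ preserves the value of $H$. Hence $\Gamma$ commutes with the spectral projectors of $H$, and $\Gamma'$ commutes with those of $GHG$. The anticommutation relations give
$$\Gamma-\Gamma'=G\{G,\Gamma\},\qquad\{G,\Gamma\}=\mathrm i\sum_jw_j(S^{-j}-S^j).\tag{11}$$

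We have $|\sum_{j=J}^N\sin(jt)/j|<5$ for all real $t$. By symmetry and periodicity it suffices to consider $t>0$ within the first half-period. There the terms with $j\le1/t$ contribute at most $1$. By summation by parts, the others contribute at most $t/\sin(t/2)<4$. Since $S$ is unitary, it follows that
$$\|\Gamma-\Gamma'\|\le2\sup_t\Big|\sum_jw_j\sin jt\Big|\le\frac{10}{\log(N/J)}=:\delta.$$
Moreover, $\Gamma\psi=\mathrm i\sum_j\sqrt{w_j}\,S^{-j}\chi\otimes d_j^*\Omega$ is within $\zeta$ of $\mathrm iG\psi$. Equation (11) gives $\|(\Gamma-\Gamma')\psi\|\le2\zeta$. Therefore
$$\|\Gamma'\psi-\mathrm iG\psi\|\le3\zeta.\tag{12}$$

For an auxiliary unit vector $u$, put
$$\Gamma_u=\Gamma'\otimes|u\rangle\langle u|+\Gamma\otimes(1-|u\rangle\langle u|).$$
The unitary $\Gamma_v$ commutes with every query to $\sigma_1$, and $\Gamma_{v'}$ commutes with every query to $\rho_1$. Their difference is $(\Gamma'-\Gamma)\otimes(|v\rangle\langle v|-|v'\rangle\langle v'|)$, which has norm at most $\delta\sqrt p$. So the commutator of $\Gamma_v$ with any query has norm at most $2\delta\sqrt p$. As $\Gamma_v$ also commutes with the accepting projector,
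$$\Big|\,\|B(\Gamma'\psi\otimes v)\|-\|B(\psi\otimes v)\|\,\Big|\le2k\delta\sqrt p.$$
Together with (10) and (12), this proves the lemma. ∎

*Optimality in Theorem 2.* Take $g=1$, $J=\lceil n^{1/8}\rceil+1$, $N=\lfloor n^{1/4}\rfloor$ and $m=n-(N-J+1)$. The projector onto the fermionic vacuum has both errors at most $e^{1-J}\le e^{-n^{1/8}}$.

Apply Lemma 7 with $v'\perp v$, $\rho_1=\rho_0\otimes|v\rangle\langle v|$ and $\sigma_1=\sigma_0\otimes|v\rangle\langle v|$. Every $k$-query test for $(\rho_0,\sigma_0)$ then satisfies
$$1-\alpha-\beta\le2\big|\sqrt{1-\alpha}-\sqrt\beta\big|\le\frac{40k}{\log(N/J)}+O(n^{-1/8}).$$
This gives (4) for $k\ge1$, and the case $k=0$ is trivial. ∎

*Optimality in Theorem 3.* Put
$$N=\lfloor\sqrt n\rfloor,\qquad p=\Big(\frac{\log k}{200k}\Big)^2.$$
Let $C_1\ge1$ be a constant to be chosen below. If $pN<C_1\log n$, the claim follows from (6). Assume therefore that $pN\ge C_1\log n$, and set
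$$b=\lceil pN\rceil,\qquad J=2b,\qquad m=n^2.$$
Let $g$ be the distance between two distinct values of the single-copy variable $Z$; such values exist because $V>0$. We have $N/J\ge1/(4p)\ge k$. So the bound in Lemma 7 is at most $1/10+o(1)$ as $n\to\infty$, uniformly in $k$.

**Step 1: a flat part of the law.** Let $P_n$ be the law of $Z$ on $\mathcal C_n$. We claim that there are a constant $\varpi>0$ and a finitely supported probability measure $\kappa$ on $[z_*,z_*+g)$ such that
$$P_n\ge\frac{2\varpi}N\sum_z\kappa(z)\sum_{y=-4N}^{4N}\delta_{z+gy}.\tag{13}$$

Write the single-copy law as a mixture in which one component is uniform on the two chosen values. Condition on which of the $n$ summands use that component, and on the values of the others. By Chebyshev's inequality, with probability at least $1/2$ the component is used $n'\ge cn$ times and the conditional mean is within $C\sqrt n$ of $z_*$.

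On this event the conditional law is a translate of $g\,\mathrm{Bin}(n',1/2)$. By the de Moivre–Laplace theorem, it gives mass at least $c/N$ to each point of its lattice within $(4N+1)g$ of $z_*$. Let $z$ be the lattice point in $[z_*,z_*+g)$. Averaging over the event proves (13).

**Step 2: the hard pair.** Take an auxiliary space with basis $|0\rangle,\dots,|N\rangle$, and put
$$|+\rangle=N^{-1/2}\sum_{i=1}^N|i\rangle,\qquad u=\sqrt p\,|0\rangle+\sqrt{1-p}\,|+\rangle,\qquad u'=\sqrt{1-p}\,|0\rangle-\sqrt p\,|+\rangle.$$
Define the invertible operators
$$\begin{aligned}\rho_1&=\rho_0\otimes|u\rangle\langle u|+e^{-gN}\Big[\sigma_0\otimes|u'\rangle\langle u'|+\rho_0\otimes\big(1-|u\rangle\langle u|-|u'\rangle\langle u'|\big)\Big],\\ \sigma_1&=e^{gb}\,\sigma_0\otimes|0\rangle\langle0|+\sum_{i=1}^Ne^{g(N+i)}\rho_0\otimes|i\rangle\langle i|.\end{aligned}$$
They have the form required by Lemma 7, with $v=|0\rangle$ and $v'=u'$.

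Let $\nu$ be the unnormalized law of $Z$ for $(\rho_1,\sigma_1)$. By (9), the first term of $\rho_1$ contributes

- mass $pw_j/(1+e^{\mp gj})$ at $g(\pm j-b)$, for $J\le j\le N$;
- mass $(1-p)/N$ at $-g(N+i)$, for $1\le i\le N$.

The other terms contribute total mass $Ne^{-gN}$, at points $gy$ with integer $y\in[-4N,0)$. Since $pw_j\le p/J\le1/(2N)$, every atom of $\nu$ has mass at most $2/N$ for large $n$. Also
$$\nu[0,\infty)\ge p/2.\tag{14}$$

By (13), the measure $\tau=P_n-\varpi\sum_z\kappa(z)\,\nu(\cdot-z)$ is nonnegative. Set
$$\rho'=\bigoplus_z\varpi\kappa(z)\rho_1\ \oplus\ \operatorname{diag}\big(\tau(t)\big)_t,\qquad\sigma'=\bigoplus_z\varpi\kappa(z)e^{-z}\sigma_1\ \oplus\ \operatorname{diag}\big(\tau(t)e^{-t}\big)_t,$$
where $z$ and $t$ range over the supports of $\kappa$ and $\tau$. The law of $Z$ for this pair is exactly $P_n$, and $\operatorname{Tr}\rho'=1$. Because $\rho'$ is invertible,
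$$\operatorname{Tr}\sigma'=\mathbb Ee^{-Z}=\big(\operatorname{Tr}\sigma\,\Pi_{\operatorname{supp}\rho}\big)^n\le1.$$
Place any missing mass of $\sigma'$ on one extra dimension where $\rho'$ vanishes. Then $(\rho',\sigma')\in\mathcal C_n$.

**Step 3: the errors.** Let $\ell=z_*-c_0gb$, where $0<c_0\le1/2$. Consider a $k$-query test for $(\rho',\sigma')$ with $\beta\le e^{-\ell}$. Its restriction $A_z$ to the summand indexed by $z$ is a $k$-query test for $(\rho_1,\sigma_1)$. So is $\bar A=\sum_z\kappa(z)A_z$, since the workspace can draw $z$ at random.

The bound on $\beta$ gives $\operatorname{Tr}\bar A\sigma_1\le Ce^{gb/2}$. Consequently
$$\operatorname{Tr}\bar A(\sigma_0\otimes|0\rangle\langle0|)\le Ce^{-gb/2}=o(1),\qquad\operatorname{Tr}\bar A(\rho_0\otimes|+\rangle\langle+|)\le Ce^{-gN/2}=o(p).$$
By Lemma 7, the first estimate implies $\sqrt{\operatorname{Tr}\bar A(\rho_0\otimes|0\rangle\langle0|)}\le1/10+o(1)$. The map $v\mapsto\sqrt{\operatorname{Tr}\bar A(\rho_0\otimes|v\rangle\langle v|)}$ is a seminorm, so the triangle inequality for $u$ gives
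$$\operatorname{Tr}\bar A\rho_1\le p\big(1/10+o(1)\big)^2+Ne^{-gN}\le p/4.$$

The diagonal summand contributes at most $\tau[\ell-\log n,\infty)+e^\ell\beta/n$ to $1-\alpha$. Using (14) and then (5), we obtain
$$\begin{aligned}1-\alpha&\le P_n[\ell-\log n,\infty)-\varpi p/4+1/n\\&\le1-\varepsilon+C(c_0+C_1^{-1})p-\varpi p/4,\end{aligned}$$
where $C$ does not depend on $c_0$ or $C_1$. Also $n^{-1/2}\le p/C_1$. For small $c_0$ and large $C_1$, it follows that $\alpha>\varepsilon+n^{-1/2}$.

Thus every $k$-query test with $\alpha\le\varepsilon+n^{-1/2}$ has $\beta>e^{-\ell}$. In particular $\Delta_k(\rho',\sigma')\ge c_0gpN$, as required. ∎

## 4. Analysis of independent copies

A polynomial number of queries can be necessary even for tensor powers of a fixed pair. For $\theta\in(0,1)$ and $x\in\{0,1\}$, let
$$\psi_x=\sqrt{\tfrac{1+\sqrt\theta}2}\,|x\rangle+\sqrt{\tfrac{1-\sqrt\theta}2}\,|1-x\rangle,$$
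and define two-qubit states
$$\rho_\theta=\frac12\sum_x|x\rangle\langle x|\otimes|\psi_x\rangle\langle\psi_x|,\qquad\sigma=\frac{\mathbb 1}2\otimes\operatorname{diag}\Big(\frac23,\frac13\Big).$$
For every $\theta$, the variable $Z$ is uniform on $\{\log\frac32,\log3\}$. Hence $D=\log(3/\sqrt2)$, and all the bounds of [15] are the same throughout this family.

**Theorem 8.** *Fix $\theta,\varepsilon\in(0,1)$. There is a constant $C$ such that, for $C\le k\le n$,*
$$\sqrt n\,k^{-2/\theta}e^{-C\sqrt{\log k}}-C\log n\ \le\ \Delta_k(\rho_\theta^{\otimes n},\sigma^{\otimes n})\ \le\ \sqrt n\,k^{-2/\theta}e^{C\sqrt{\log k}}+C.$$
*Thus the second-order term is attained exactly when $k\to\infty$, and the number of queries needed for a remainder $O(\log n)$ is $n^{\theta/4+o(1)}$.*

For $x\in\{0,1\}^n$, put $a_x=|x\rangle\otimes\psi_{x_1}\otimes\dots\otimes\psi_{x_n}$. Then $\rho_\theta^{\otimes n}=2^{-n}\Pi$, where $\Pi=\sum_x|a_x\rangle\langle a_x|$. Index the spectral projectors of $\sigma^{\otimes n}$ as $E_y$, where $y$ is the value of the Hamming weight $Y$ of the second register.

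Given $\ell$, let $Q$ be the spectral projector of $\sigma^{\otimes n}$ for eigenvalues at most $e^{-\ell}2^{-n}$, and put $p_x=\|Qa_x\|^2$. For uniform $x$ we have $\mathbb Ep_x=\Pr\{Z\ge\ell\}$. The loss comes from the strings with $p_x\lesssim k^{-2}$, whose probability is given by the next lemma.

**Lemma 9.** *Fix $C_0>0$. There are $s_0,C>0$ such that, for large $n$, $|\ell-nD|\le C_0\sqrt n$ and $n^{-3}\le s\le s_0$,*
$$\Pr\{p_x\le s\}\le s^{1/\theta-1}L,\qquad\Pr\{s/L\le p_x\le s\}\ge s^{1/\theta-1}/L,$$
*where $L=e^{C\sqrt{\log(1/s)}}$.*

*Proof of Theorem 8.* For the upper bound, take $f=\mathbf 1[\lambda>0]\,\mathbf 1[\mu\le e^{-\ell}2^{-n}]$. This function has cost $1$, and $M=Q\Pi$. The vectors $Qa_x$ are orthogonal, and $MM^*=\sum_xQ|a_x\rangle\langle a_x|Q$.

Fix an integer $r>1/\theta$, and apply (7) with the largest $q$ that $k$ queries allow, so that $\eta\asymp1/k$. This gives $\beta\le e^{-\ell}$ and
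$$\alpha\le\Pr\{Z<\ell\}+\mathbb E\big[p_x(1+p_x/\eta^2)^{-r}\big].$$
For $\ell=nD+O(\sqrt n)$, Lemma 9 gives $\Pr\{p_x\le s\}\le s^{1/\theta-1}e^{C\sqrt{\log k}}$ for all $s\ge\eta^2$. Here we enlarge $C$ to cover $s>s_0$. The expectation is therefore at most
$$\sum_{i\ge0}2^i\eta^2\,2^{-(i-1)r}\Pr\{p_x\le2^i\eta^2\}\le k^{-2/\theta}e^{C\sqrt{\log k}}.$$
Choosing $\ell$ by (5), as in Section 3.2, proves the upper bound.

For the lower bound, let $A=B^*B$ be a $k$-query test with $\alpha\le\varepsilon+n^{-1/2}$, and put $\ell=-\log(n\beta)$. If $\ell<z_*-\sqrt n$, there is nothing to prove. By (6), we may thus assume $\ell=nD+O(\sqrt n)$. We estimate $B$ on the two parts of $a_x$.

Let $\sigma_x$ be the block of $\sigma^{\otimes n}$ in which the first register equals $x$. The definition of $Q$ gives
$$(1-Q)|a_x\rangle\langle a_x|(1-Q)\le e^\ell2^n\sigma_x.$$
Summing over $x$, we get
$$\mathbb E\|B(1-Q)a_x\|^2\le e^\ell\beta=1/n.\tag{15}$$

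Next, obtain $B_0$ from $B$ by replacing each query to $\rho_\theta^{\otimes n}$ with the corresponding $1\otimes U(0)$. Then $B_0=\sum_yE_y\otimes b_y$ for workspace vectors $b_y$ of norm at most one.

On input $Qa_x$, every intermediate state of the modified circuit has the form $\sum_yE_yQa_x\otimes e_y$, with unit vectors $e_y$. Since $\Pi E_ya_x=\|E_ya_x\|^2a_x$, the projection of this state by $\Pi\otimes1$ has norm at most $p_x$. A query and its replacement agree on the kernel of $\Pi\otimes1$. Replacing the queries one at a time therefore gives
$$\|(B-B_0)Qa_x\|\le2kp_x.\tag{16}$$

To bound $B_0$, consider the vectors in the range of $E_y$ that are orthogonal to all $E_ya_x$. They form a subspace of $\ker\Pi$ of dimension $2^n\big(\binom ny-1\big)$, and $B=B_0$ on this subspace. All eigenvalues of $\sigma^{\otimes n}$ are at least $6^{-n}$. Hence
$$\beta\ge\frac{3^{-n}}2\sum_{0<y<n}\binom ny\|b_y\|^2.$$
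Since $\beta=(\sqrt2/3)^ne^{O(\sqrt n)}$, it follows that
$$\mathbb E\|B_0Qa_x\|^2\le2^{-n}\sum_y\binom ny\|b_y\|^2\le2^{1-n}+2(3/2)^n\beta\le1/n\tag{17}$$
for large $n$.

By (16) and the trivial bound $\|BQa_x\|\le\sqrt{p_x}$,
$$\|Ba_x\|\le\min(\sqrt{p_x},2kp_x)+\|B_0Qa_x\|+\|B(1-Q)a_x\|.$$
Both the left side and the minimum are at most one. So (15) and (17) give $1-\alpha\le\mathbb E\min(p_x,4k^2p_x^2)+4/\sqrt n$, that is,
$$\alpha\ge\Pr\{Z<\ell\}+\mathbb E(p_x-4k^2p_x^2)_+-4/\sqrt n.$$

By Lemma 9 with $s=1/(8k^2)$, the expectation is at least $\gamma:=k^{-2/\theta}e^{-C\sqrt{\log k}}$. Then (5) yields
$$\Phi\Big(\frac{\ell-nD}{\sqrt{nV}}\Big)\le\varepsilon-\gamma+\frac C{\sqrt n}.$$
Hence $z_*-\ell\ge c\sqrt n\,\gamma-C$. Since $z_*+\log\beta=z_*-\ell-\log n$, the lower bound follows after enlarging $C$. ∎

## 5. Concluding remarks

The law of $Z$ determines the optimal error to second order, but it does not determine the cost of reaching that error. Each class $\mathcal C_n$ contains a commuting pair, for which two queries are optimal. It also contains pairs that need order $n^{1/4}\sqrt{\log n}$ queries for a logarithmic remainder. Letting $\theta\to1$ in Theorem 8 shows that the exponent $1/4$ cannot be lowered for all fixed pairs at once, even in dimension four.

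Our bounds count queries to the likelihoods of the whole sample. They are not gate lower bounds for a tester who knows the eigenbases or can address individual copies. The states of Theorem 2, for example, are separated by a direct measurement of the occupation numbers.

The proof of Theorem 8 uses the kernel of the null state. For tensor powers with a fixed full-rank null state, we prove only the upper bound of Theorem 3. We have also not determined the sharp constants, or the number of queries needed for the third-order term $\frac12\log n$.

## Appendix: Proof of lemmas

*Proof of Lemma 4.* The idea, as in complexity-theoretic no-cloning [1], is that the circuit cannot produce a second vector in the range of $T$. We show that its state stays almost linear in $T$.

Write $\phi\in\mathbb C^r\otimes\mathbb C^d\otimes(\mathbb C^d\otimes\mathcal W)$ as $\sum_{i,a}|i\rangle|a\rangle\phi_{ia}$, and define
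$$(I\phi)(T)=\sqrt d\sum_{i,a}T_{ai}\phi_{ia}.$$
Since $\mathbb E\,\overline{T_{ai}}T_{bj}=\delta_{ab}\delta_{ij}/d$, the map $I$ is an isometry into the square-integrable functions of $T$. It intertwines every operator on $\mathbb C^d\otimes\mathcal W$ that is independent of $T$. Let $\omega=d^{-1/2}\sum_a|a\rangle|a\rangle$ in the two middle factors, and let $P_\omega$ be its projector. For $\chi\in\mathbb C^r\otimes\mathcal W$ we have $I(\omega\otimes\chi)=(T\otimes1)\chi$.

The simulating test has workspace $\mathbb C^d\otimes\mathbb C^d\otimes\mathcal W$, with the first two factors initialized to $\omega$. It applies the circuit's gates and final measurement to the last two factors. It replaces a query $Q_T$ to $T\rho T^*$ by
$$Q'=\sum_\lambda\Pi_\lambda\otimes\big[P_\omega\otimes U(\lambda)+(1-P_\omega)\otimes U(0)\big],$$
and treats queries to $T\sigma T^*$ likewise.

If $P_\omega\phi=\phi$, then $Q_TI\phi=IQ'\phi$. If $P_\omega\phi=0$, the difference of these two vectors has norm at most $2\|(T^*\otimes1)I\phi\|$. In that case, fix one coordinate of $\mathcal W$ and write $I\phi=\sqrt d\sum_iF_it_i$. Here the $t_i$ are the columns of $T$, and the $F_i$ are traceless $d\times d$ matrices. The Haar moments are
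$$\mathbb E|\langle t_i|F_i|t_i\rangle|^2=\frac{\|F_i\|_2^2}{d(d+1)},\qquad\mathbb E|\langle t_j|F_i|t_i\rangle|^2\le\frac{\|F_i\|_2^2}{d(d-1)}\quad(j\ne i).$$
Apply Cauchy–Schwarz in $i$, and sum over $j$ and the coordinates of $\mathcal W$. This gives $\mathbb E\|(T^*\otimes1)I\phi\|^2\le r^2\|\phi\|^2/(d-1)$.

Each query thus contributes an error of at most $2r/\sqrt{d-1}$ in norm. Telescoping proves the claim for pure inputs, and Minkowski's inequality extends it to mixed inputs. ∎

*Proof of Lemma 5.* By adding two orthogonal coordinates, we may assume that $u_\lambda$ and $v_\mu$ are unit vectors. The isometries $I_\rho=\sum\Pi_\lambda\otimes u_\lambda$ and $I_\sigma=\sum E_\mu\otimes v_\mu$ satisfy $I_\sigma^*I_\rho=M/h$. The unitary
$$W=(2I_\sigma I_\sigma^*-1)(1-2I_\rho I_\rho^*)$$
takes two queries, also when it is controlled by the workspace. Define $0\le\Theta\le\pi/2$ by $\sin^2\Theta=MM^*/h^2$. Then
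$$\tfrac12(W+W^*)I_\sigma=I_\sigma I_\sigma^*(1-2I_\rho I_\rho^*)I_\sigma=I_\sigma\cos2\Theta.$$

The test first applies $I_\sigma$, using one query. It then repeats the following $r$ times: prepare a fresh register in the uniform superposition of $j=0,\dots,q-1$, and apply $W^j$ controlled on $j$. It rejects if all $r$ registers are found in their initial state. Since $|q^{-1}\sum_jW^j|^2$ is a polynomial in $W+W^*$,
$$1-A=F(\Theta)^r,\qquad F(t)=\frac{\sin^2qt}{q^2\sin^2t},\qquad F(0)=1.$$

We claim that
$$1/F(t)\ge1+\tfrac13(q^2-1)\sin^2t\qquad(0\le t\le\pi/2).$$
The function $\csc^2t-t^{-2}$ increases from $1/3$ on $(0,\pi)$. For $0<t<\pi/q$ this gives $q^2\csc^2qt-\csc^2t\ge(q^2-1)/3$, which is the claim. For $t\ge\pi/q$, the claim follows from $1/F(t)\ge q^2\sin^2t\ge4$. As $(q^2-1)/3\ge q^2/4$, the operator bound in (7) follows.

Since $F(0)=1$, the test $A$ is dominated by the projector onto the range of $M$. We bound this projector by Li's argument [15, Section 3.2]. Order an eigenbasis $a_x$ of $\rho$ by increasing eigenvalue $\lambda_x$. The vector $Ma_x$ lies in the spectral subspace $\{\sigma\le e^{-\ell}\lambda_x\}$, and these subspaces increase with $x$. So the Gram–Schmidt vector obtained from $Ma_x$, if it is nonzero, lies in the same subspace. Hence $\beta\le\sum_xe^{-\ell}\lambda_x=e^{-\ell}$.

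For (8), take $r=1$ and $q=\lfloor(k+1)/2\rfloor$, so that $\eta\le4h/k$. Then (7) reads $A\ge M(M^*M+\eta^2)^{-1}M^*$. Put $t_x=\langle a_x|M|a_x\rangle$. Since $0\le f\le1$, we have $\|Ma_x\|^2\le t_x$. By Cauchy–Schwarz,
$$\langle a_x|A|a_x\rangle\ge\frac{t_x^2}{\|Ma_x\|^2+\eta^2}\ge\frac{t_x^2}{t_x+\eta^2}\ge t_x-\eta^2.$$
Finally, $\sum_x\lambda_xt_x=\mathbb Ef$. ∎

*Proof of Lemma 6.* We use the standard dyadic factorization. With $s$ ranging over $0,\dots,h-1$, put
$$u_i=h^{-1/2}\sum_{s:\ \lfloor i/2^s\rfloor\text{ even}}\big|s,\lfloor i/2^s\rfloor+1\big\rangle,\qquad v_j=h^{-1/2}\sum_s\big|s,\lfloor j/2^s\rfloor\big\rangle.$$
By considering the highest bit in which $i$ and $j$ differ, we see that $h\langle v_j|u_i\rangle$ is the indicator that $j>i$ and $\lfloor i/2^h\rfloor=\lfloor j/2^h\rfloor$. This proves the first claim.

The second function is the average of this indicator over the common shifts of $(i,j)$ by $0,\dots,2^h-1$. Normalized direct sums of the shifted vectors show that it also has cost $h$. ∎

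*Proof of Lemma 9.* We use the Cramér–Feller theorem [8] in the following form. A sum of independent centered variables bounded by $1$, with total variance $\varsigma^2\to\infty$, is at least $y\varsigma$ with probability $(1+o(1))\Phi(-y)$. This holds uniformly in the summands and in $0\le y\le\varsigma^{1/4}$.

Put $K=(n-2|x|)/\sqrt n$, where $|x|$ is the Hamming weight, and put $z=(\ell-nD)/\sqrt{nV}=O(1)$. Given $x$, the variable $Y$ is a sum of independent Bernoulli variables. Its mean is $(n-\sqrt{\theta n}\,K)/2$ and its variance is $n(1-\theta)/4$. Moreover,
$$p_x=\Pr\{(2Y-n)/\sqrt n\ge z\mid x\},$$
which is a nonincreasing function of $K$. For $C\le K\le\log n$ the theorem gives
$$-\log p_x=\frac{\theta K^2}{2(1-\theta)}+O(K).$$
Applied to $K$ itself, it shows that $\Pr\{K\ge y\}$ and $\Pr\{y\le K<y+1\}$ both equal $e^{-y^2/2+O(y)}$ for $1\le y\le\log n$.

Define $y>0$ by $\theta y^2/(2(1-\theta))=\log(1/s)$. Then $y=O(\sqrt{\log n})$, and $y$ is large if $s_0$ is small. For a sufficiently large constant $C_2$:

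- $K\le y-C_2$ implies $p_x>s$;
- $y+C_2\le K<y+C_2+1$ implies $se^{-O(y)}\le p_x\le s$.

Since $e^{-y^2/2}=s^{1/\theta-1}$, both estimates follow. ∎
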